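\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\I}{\mathrm{i}}

\begin{document}
\title{The Range of Elementary Parameterizations for Spectral Densities of Products of Gaussian and Truncated Unitary Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the limiting density of the squared singular values of a product of \(r-s\) complex Gaussian matrices and \(s\) Haar unitary matrices truncated to half their size. Elementary parameterizations of this density are known for \(s=0,1,r-1,r\). We extend these four lines in the \((r,s)\)-plane to an explicit list of 21 lines on which the density has, piecewise, elementary parameterizations of bounded length. We also prove that no further infinite family has this property: off these lines, parameterizing any arc of the graph by elementary functions and quadratures takes at least \(c(\log r/\log\log r)^{1/3}\) operations. The dichotomy is governed by the shortest integer relation among \(1\), \(s\) and \(r-s\). For real convolution exponents \(s,r-s\geq1\) which are not both rational, the same quantity decides whether a parameterization exists at all.
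\end{abstract}

\section{Introduction}

This paper is concerned with explicit formulas for the limiting spectra of the products
\begin{equation}\label{product}
Y_{r,s}=G_r\cdots G_{s+1}T_s\cdots T_1
\end{equation}
of independent random matrices with \(n+O(1)\) rows and columns. The \(G_j\) are standard complex Gaussian matrices, and the \(T_j\) are upper left blocks of Haar distributed unitary matrices of dimension \(2n+O(1)\). As \(n\to\infty\), the eigenvalue distribution of \(n^{s-r}Y_{r,s}^{\ast}Y_{r,s}\) tends to the free multiplicative convolution
\begin{equation}\label{murs}
\mu_{r,s}=\mathrm{MP}^{\boxtimes(r-s)}\boxtimes\mathrm{AS}^{\boxtimes s},
\end{equation}
where MP is the Marchenko--Pastur law on \([0,4]\) and AS is the arcsine law on \([0,1]\), see \cite{GNS}. We write \(f_{r,s}\) for its density.

The Stieltjes transform of \(\mu_{r,s}\) solves an equation of degree \(r+1\). For \(r\leq3\) the density can therefore be expressed by radicals, as is done in several cases in \cite{MNPZ}. For larger \(r\) one tries to write both \(x\) and \(f_{r,s}(x)\) as elementary functions of an auxiliary variable. The model is the Fuss--Catalan case \(s=0\), in which \cite{BP,HM}
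\[
x=\frac{(\sin(r+1)\varphi)^{r+1}}{\sin\varphi\,(\sin r\varphi)^r},\qquad
f_{r,0}(x)=\frac{(\sin\varphi)^2(\sin r\varphi)^{r-1}}{\pi(\sin(r+1)\varphi)^r},\qquad 0<\varphi<\frac{\pi}{r+1}.
\]
There are similar formulas for \(s=1\), where \(\mu_{r,s}\) is a Raney distribution \cite{FL}, and for \(s=r\) \cite{FW}. Neuschel \cite{Neu} added the case \(s=r-1\). He regarded the method as suited only to these four cases, and he represented the other densities by contour integrals. We know of no earlier parameterization for a further infinite family of pairs \((r,s)\), and of no proof that the method has any limit. The Galois group of the equation of degree \(r+1\) does not settle the matter, since it concerns only formulas in the variable \(x\) itself.

Our aim is to determine how far the method reaches. Let \(k\geq4\). A \emph{\(k\)-formula of length \(N\)} is a list of \(N\) holomorphic functions of \(t\) on a disc, each of which is
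\begin{itemize}
\item a complex constant, the variable \(t\), or the sum or product of two earlier entries,
\item the reciprocal, the exponential, a logarithm or a primitive of an earlier entry, or
\item a root of a monic polynomial of degree at most \(k\) whose coefficients are earlier entries.
\end{itemize}
The constants may depend on \(r\) and \(s\) in any way, so that \(\sin rt\), \(h^r\) and \(h^{1/r}\) cost a bounded number of steps. By the formulas of Cardano and Ferrari, a \(4\)-formula without primitives consists of elementary functions. Let \(L_k(r,s)\leq\infty\) be the least length of a \(k\)-formula which contains a nonconstant function \(x(t)\) and the function \(f_{r,s}(x(t))\). Here \(f_{r,s}\) is continued analytically to a small neighborhood of some point at which it is positive. Thus only an arbitrarily short arc of the graph has to be parameterized, and the parameter need not be a function on the underlying algebraic curve.

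The behavior of \(L_k\) depends on an arithmetic quantity. A \emph{relation} is a nonzero vector \(\lambda\in\Z^3\) with \(\lambda_1+\lambda_2s+\lambda_3(r-s)=0\). We put
\begin{equation}\label{drs}
|\lambda|=|\lambda_1|+|\lambda_2|+|\lambda_3|,\qquad d(r,s)=\min\{|\lambda| : \lambda\text{ is a relation}\}.
\end{equation}

In Section 2 we prove the lower bound. Theorem \ref{lower} states that, for integers \(r\) and \(s\),
\[
d(r,s)>k\quad\Longrightarrow\quad L_k(r,s)\geq c_k\left(\frac{\log r}{\log\log r}\right)^{1/3}.
\]
If \(s,r-s\geq1\) are real and not both rational, then \(d(r,s)>k\) implies \(L_k(r,s)=\infty\). We do not prove that \(L_k(r,s)=\infty\) for any fixed pair of integers, see Remark \ref{zariski}.

Section 3 contains the converse: if \(d(r,s)\leq k\), then \(L_k(r,s)\) is at most an absolute constant (Theorem \ref{upper}). For \(k=4\) and integers \(0\leq s\leq r\) this condition singles out 21 lines (Theorem \ref{lines}), given by
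\begin{equation}\label{list}
\begin{gathered}
s\leq3,\qquad s\geq r-3,\qquad |2s-r|\leq2,\\
|3s-r|\leq1,\qquad |3s-2r|\leq1,\qquad 4s=r,\qquad 4s=3r.
\end{gathered}
\end{equation}
They contain every product with at most twelve factors. In Theorem \ref{balanced} we work out the new line \(r=2s\), on which a single square root describes the whole density.

The proof of the lower bound draws on several known ideas. The comparison of residues in a tower of differential fields goes back to Rosenlicht \cite{Ros} and Ax \cite{Ax}. Removing large exponents by logarithmic differentiation is familiar from the theory of fewnomials \cite{Kho}. Our monodromy computation uses the logarithmic Gauss map in the manner of Kapranov \cite{Kap}; for Galois groups of sparse equations with general coefficients see \cite{Est}. The rate comes from a multiplicity estimate of Binyamini \cite{Bin}.

\section{Length of parameterizations for general products of Gaussian and truncated unitary matrices}

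We put \(g=r-s\), \(m=(1,s,g)\) and \(f=f_{r,s}\). In this section \(s\geq1\) and \(g\geq1\) are real numbers. The powers in \eqref{murs} then exist by \cite{BB}, and we set \(d(r,s)=\infty\) if there is no relation. We first describe the graph of \(f\), then prove two algebraic theorems, and finally apply them to \(\mu_{r,s}\).

Let \(F\) be the Stieltjes transform of \(\mu_{r,s}\). The function \(y(z)=1/(zF(z))\) maps the upper half-plane \(\HH\) into itself. Multiplicativity of the \(S\)-transform gives, with principal branches,
\begin{equation}\label{Phi}
\Phi(y(z))=-\log z,\qquad \Phi(y)=\log(1-y)+s\log(1+y)+g\log y .
\end{equation}
For \(w=1/y\) this is the equation \(w^{r+1}=z(w-1)(w+1)^s\) of \cite{GNS,Neu}.

Along the ray from \(-1\) with angle \(\beta\in(0,\pi)\), the function \(\Im\Phi\) decreases strictly from \(s\beta+g\pi\) to \((r+1)\beta-\pi\). Hence
\[
\Gamma=\{p\in\HH:\Im\Phi(p)=0\}
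\]
is a connected analytic arc, and \(\Omega=\{p\in\HH:\Im\Phi(p)<0\}\) is connected. The function \(e^{-\Phi}\) maps \(\Omega\) into \(\HH\). The identity \(y(e^{-\Phi(p)})=p\) holds on the open set \(y(\HH)\), so it holds on \(\Omega\). Moreover, \(\Im\Phi'<0\) on \(\HH\), so \(y\) continues analytically across \(e^{-\Phi(p)}\) for each \(p\in\Gamma\). Conversely, every nonreal boundary value of \(y\) on the positive axis lies on \(\Gamma\). By Stieltjes inversion, the part of the graph on which \(f>0\) is therefore given by
\begin{equation}\label{graph}
x=e^{-\Phi(p)},\qquad f(x)=\frac{\Im p}{\pi x|p|^2},\qquad p\in\Gamma .
\end{equation}

We now treat \(p\) and \(q=\bar p\) as independent complex variables. On
\[
\Sigma=\{(p,q)\in\C^2:(p^3-p)(q^3-q)(p-q)\neq0\}
\]
we define
\begin{equation}\label{u}
u_1=\frac{p-1}{q-1},\qquad u_2=\frac{p+1}{q+1},\qquad u_3=\frac pq,\qquad u_4=1 .
\end{equation}
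These functions satisfy
\begin{equation}\label{H}
H(u)=2(u_1u_2+u_3u_4)-(u_1+u_2)(u_3+u_4)=0 .
\end{equation}
A solution of \eqref{H} with distinct nonzero coordinates and \(u_4=1\) comes from exactly one point of \(\Sigma\), namely
\begin{equation}\label{inverse}
q=\frac{u_2-1}{u_3-u_2},\qquad p=u_3q .
\end{equation}
If two coordinates of a solution coincide, then \(H\) factors and three of them coincide. So \eqref{u} identifies \(\Sigma\) with the surface \(H=0\) in \((\C^\ast)^3\) with four one-dimensional subtori removed.

Let \(\lambda\in\Z^3\) be a primitive vector with entries of both signs, for instance a primitive relation, and put \(\lambda_4=0\). We consider
\begin{equation}\label{h}
h(\tau)=H(u_1\tau^{\lambda_1},\ldots,u_4\tau^{\lambda_4})=\sum_{i<j}c_{ij}u_iu_j\tau^{\lambda_i+\lambda_j},
\end{equation}
where all six numbers \(c_{ij}=c_{ji}\) are nonzero. The largest and the smallest exponent differ by \(|\lambda|\). If \(\lambda_1\lambda_2\lambda_3\neq0\), the two extreme coefficients are monomials in \(u\). If \(\lambda_l=0\) for some \(l\leq3\), each of them is a monomial times a factor \(u_l-\mathrm{const}\). For \(\chi\in\Z^3\) we write \(u^\chi=u_1^{\chi_1}u_2^{\chi_2}u_3^{\chi_3}\).

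\begin{theorem}\label{monodromy}
Let \(\lambda\in\Z^3\) be primitive with entries of both signs, and let \(\ell=|\lambda|\geq3\). Let \(\chi,\chi'\) be a basis of the lattice of integer vectors orthogonal to \(\lambda\), and put \(U=u^\chi\), \(V=u^{\chi'}\). Then
\[
\Pi=(U,V):\Sigma\to(\C^\ast)^2
\]
has finite fibers, degree \(\ell\) and monodromy group \(S_\ell\). Moreover, there is an irreducible curve \(\mathcal B\subset(\C^\ast)^2\) around which the local monodromy is a transposition, and on which no form \(a\,dU/U+a'\,dV/V\) with \((a,a')\in\C^2\setminus\{0\}\) vanishes identically.
\end{theorem}

\begin{proof}
The fibers of \((U,V)\) on \((\C^\ast)^3\) are the curves \(\tau\mapsto(u_i\tau^{\lambda_i})_{i\leq3}\). So the points of a fiber of \(\Pi\) correspond to roots of \(h\) in \(\C^\ast\). If \(\lambda_1\lambda_2\lambda_3\neq0\), the leading coefficient of \(h\) is a monomial. Otherwise \(\lambda_1,\ldots,\lambda_4\) are \(-a,0,0,b\) in some order, with coprime \(a\neq b\), and the coefficient of \(\tau^0\) is a monomial. Hence \(h\) never vanishes identically, and \(\Pi\) has finite fibers and degree \(\ell\). Its monodromy group \(\mathcal G\) is transitive because \(\Sigma\) is irreducible.

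\emph{Step 1: \(\mathcal G\) is primitive.} In this step we let all four \(u_i\) vary in \(\C^\ast\), which is harmless since \(H\) is homogeneous, and we renumber so that \(\lambda_1\leq\lambda_2\leq\lambda_3\leq\lambda_4\). Let \(\{i,i'\}=\{1,2\}\) and \(\{j,j'\}=\{3,4\}\). We claim that \(\mathcal G\) contains a cycle of length \(\lambda_j-\lambda_i\) which fixes all other roots.

Suppose first that \(\lambda_2<\lambda_3\), and choose \(\alpha\) strictly between these numbers. We take \(|u_i|=1\), \(u_j=1\), \(u_{i'}=\epsilon^{\lambda_{i'}-\alpha}\) and \(u_{j'}=\epsilon^{\lambda_{j'}-\alpha}\). As \(\epsilon\to0+\), we have, uniformly in \(u_i\) and locally uniformly in \(\tau\in\C^\ast\),
\begin{align*}
\epsilon^{\alpha-\lambda_{i'}}h(\tau)&\to\tau^{\lambda_{i'}}\left(c_{ii'}u_i\tau^{\lambda_i}+c_{ji'}\tau^{\lambda_j}\right),\\
\epsilon^{\alpha+\lambda_j}h(\tau/\epsilon)&\to\tau^{\lambda_j}\left(c_{i'j}\tau^{\lambda_{i'}}+c_{j'j}\tau^{\lambda_{j'}}\right).
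\end{align*}
The limits have \(\lambda_j-\lambda_i\) and \(\lambda_{j'}-\lambda_{i'}\) simple roots in \(\C^\ast\), which accounts for all \(\ell\) roots of \(h\). When \(u_i\) runs around the unit circle, the first group is permuted cyclically and the second stays fixed.

Suppose next that the exponents are \(-a,0,0,b\). Then
\[
h(\tau)=u_1\tau^{-a}(c_{12}u_2+c_{13}u_3+c_{14}u_4\tau^b)+c_{23}u_2u_3+u_4\tau^b(c_{24}u_2+c_{34}u_3).
\]
We fix general \(u_2,u_3,u_4\) and let \(u_1\) run around a small circle about \(0\). Then \(b\) roots stay near the simple roots of the sum of the last two terms. The other \(a\) roots satisfy \(\tau^a\sim\mathrm{const}\cdot u_1\) and are permuted cyclically. Exchanging the roles of \(u_1\) and \(u_4\) gives a cycle of length \(b\). This proves the claim.

Assume that \(\mathcal G\) preserves a partition into blocks of size \(e\leq\ell/2\). The support of a cycle in \(\mathcal G\) either lies in one block or is a union of blocks. So the length of the cycle is divisible by \(e\) if it is at least \(\ell/2\). Since \(e\) divides \(\ell=(\lambda_j-\lambda_i)+(\lambda_{j'}-\lambda_{i'})\), it divides both summands. Thus \(e\) divides all differences of the four exponents. One exponent is zero and \(\lambda\) is primitive, so \(e=1\).

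\emph{Step 2: the curve \(\mathcal B\).} We return to the original numbering and write
\[
\frac{\chi_1}{y-1}+\frac{\chi_2}{y+1}+\frac{\chi_3}{y}=\frac{A(y)}{y^3-y},\qquad\text{so that}\qquad
\frac{dU}{U}=\frac{A(p)\,dp}{p^3-p}-\frac{A(q)\,dq}{q^3-q}.
\]
We define \(B\) in the same way from \(\chi'\). The polynomials \(A\) and \(B\) are linearly independent and have degree at most two. Up to a factor without zeros on \(\Sigma\), the Jacobian of \(\Pi\) is
\[
J(p,q)=\frac{A(p)B(q)-A(q)B(p)}{p-q}.
\]
This is a nonzero symmetric polynomial of degree at most one in each variable. In particular it is square-free.

If \(J\) had no zero on \(\Sigma\), it would be a constant or a multiple of \((p-y_0)(q-y_0)\) with \(y_0\in\{0,\pm1\}\). In the first case \(A\) and \(B\) would have degree at most one, which means \(\lambda=\pm(1,1,1)\). In the second case \(A(y_0)=B(y_0)=0\), which means \(|\lambda|=1\). Both are excluded. So the curve \(J=0\) has a component \(\mathcal Z\) in \(\Sigma\), and we let \(\mathcal B\) be the closure of \(\Pi(\mathcal Z)\).

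Let \((p,q)\) be any critical point of \(\Pi\) over a general point of \(\mathcal B\). It lies on a component of \(J=0\) which dominates \(\mathcal B\), so the image of \(d\Pi\) is the tangent line of \(\mathcal B\). If \(a\,dU/U+a'\,dV/V\neq0\) annihilates this line, then \(aA+a'B\) vanishes at \(p\) and at \(q\). Hence the ratio \(a:a'\) determines the set \(\{p,q\}\). This has two consequences. First, the ratio is not constant along \(\mathcal B\), since \(\mathcal Z\) is infinite. Second, the only other possible critical point in the fiber is \((q,p)\), but this point lies over \((1/U,1/V)\neq(U,V)\). So the fiber contains exactly one critical point. Its ramification index is two because \(J\) is square-free.

Finally, no nontrivial monomial in \(U,V\) is constant on \(\mathcal B\). A general point of \(\mathcal B\) therefore avoids the images of the four removed subtori and the zeros of the extreme coefficients of \(h\). Over such a point all \(\ell\) roots stay in \(\Sigma\), so the local monodromy is a transposition. A primitive group which contains a transposition is the full symmetric group.
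\end{proof}

Next we pass to differential fields. A \emph{\(k\)-tower} is a field \(K=\C(X_1,\ldots,X_n)\) with a \(\C\)-linear derivation \(D\) such that, with \(K_i=\C(X_1,\ldots,X_i)\), each \(X_i\) is assigned one of the types
\[
\text{(I)}\ \ DX_i\in K_{i-1},\qquad
\text{(E)}\ \ DX_i\in X_iK_{i-1},\qquad
\text{(A)}\ \ [K_i:K_{i-1}]\leq k .
\]
Every \(K_i\) is stable under \(D\). We allow \(K\) to have constants outside \(\C\), which will be needed for integer exponents. A \emph{solution} is a pair \(p,q\in K\) with
\begin{equation}\label{solution}
(p^3-p)(q^3-q)(p-q)\,Dp\neq0,\qquad \sum_{i=1}^3m_i\frac{Du_i}{u_i}=0 .
\end{equation}

Given a solution, let \(j\geq1\) be the least index such that \(p\) and \(q\) are algebraic over \(K_j\). We put \(\theta=X_j\) and \(E=\overline{K_{j-1}}\), where all algebraic closures are taken inside \(\overline K\). The element \(\theta\) is transcendental over \(E\), so it has type (I) or (E). Let \(\partial\) be the derivation of \(\overline{K_j}\) over \(E\) with \(\partial\theta=1\) for type (I) and \(\partial\theta=\theta\) for type (E). The commutator of \(\partial\) and \(D\) vanishes on \(E\) and on \(\theta\), hence on \(\overline{K_j}\). Therefore
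\begin{equation}\label{c}
c=\sum_{i=1}^3m_i\frac{\partial u_i}{u_i}\qquad\text{satisfies}\qquad Dc=\partial\sum_{i=1}^3m_i\frac{Du_i}{u_i}=0 .
\end{equation}
Let \(\Delta\) be the degree of the affine curve over \(E\) with generic point \((\theta,p,q)\).

\begin{theorem}\label{tower}
Let \(k\geq4\) and \(d(r,s)>k\), and let \((p,q)\) be a solution in a \(k\)-tower \(K\) with \(c\in\C\). If \(d(r,s)=\infty\), assume in addition that the field of constants of \(K\) is \(\C\). Then there are two linearly independent relations whose entries have modulus at most \(2\Delta^2\).
\end{theorem}

\begin{proof}
We assume that there are no two such relations.

\emph{Step 1: residues.} Let \(v\) run through the places of the function field \(E(\theta,p,q)\) over \(E\), and put \(v(u)=(v(u_1),v(u_2),v(u_3))\). Since \(\theta\) and the \(u_i\) are quotients of affine linear functions on a curve of degree \(\Delta\), their orders have modulus at most \(\Delta\). By \eqref{c}, the differential \(\sum m_i\,du_i/u_i\) on this curve equals \(c\,d\theta\) for type (I) and \(c\,d\theta/\theta\) for type (E). Taking residues gives
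\[
m\cdot v(u)=c'\,v(\theta),
\]
with \(c'=0\) for type (I) and \(c'=c\) for type (E). If \(c'=0\), we put \(\xi=0\). Otherwise we choose \(v_0\) with \(v_0(\theta)\neq0\) and put \(\xi=v_0(u)/v_0(\theta)\). Every vector \(v(u)-v(\theta)\xi\) is then zero or proportional to a relation with entries of modulus at most \(2\Delta^2\).

By assumption all these vectors lie on one line \(\mathbb Q\lambda\). If \(d(r,s)<\infty\), we can take for \(\lambda\) a primitive relation. Otherwise they all vanish, and we take \(\lambda=(k,-1,0)\). In both cases Theorem \ref{monodromy} applies with \(\ell=|\lambda|>k\). We choose the basis \(\chi,\chi'\) so that \(\chi\cdot\xi=0\). Then
\[
v(U)=0,\qquad v(V)=(\chi'\cdot\xi)\,v(\theta)\qquad\text{for all }v,
\]
and in particular \(U\in E\). As \(\Pi\) has finite fibers, \(p\) and \(q\) are algebraic over \(\C(U,V)\). They do not both lie in \(E\), so \(V\notin E\). Hence \(c'\neq0\), the element \(\theta\) has type (E), and some power of \(V\) is a power of \(\theta\) times an element of \(E\). This gives \(DV/V\in E\).

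Moreover, \(U\notin\C\). Otherwise \(\C(p,q)\) would have transcendence degree one, \(\partial\) would equal \((\partial p/Dp)D\) on it, and \eqref{solution} would give \(c=0\). Thus \(U\) and \(V\) are algebraically independent, and \((p,q)\) is a generic point of \(\Sigma\).

For a field \(L\) between \(\C(U,V)\) and \(\overline K\), let \(\mathcal G(L)\subset S_\ell\) be the Galois group over \(L\) of the \(\ell\) points of \(\Pi^{-1}(U,V)\). By Theorem \ref{monodromy}, \(\mathcal G(\C(U,V))=S_\ell\).

\emph{Step 2: adjoining \(E\) and the constants.} Since \(U\) is not constant on \(\mathcal B\), there is \(b\in\overline{\C(U)}\subset E\) such that \((U,b)\) is a generic point of \(\mathcal B\). We embed \(\overline{E(V)}\) in the field of Puiseux series over \(E\) in \(\sigma=V-b\). The automorphism \(\iota:\sigma^\nu\mapsto e^{2\pi\I\nu}\sigma^\nu\) acts on the \(\ell\) points as a transposition. The group \(\mathcal G(E(V))\) equals \(\mathcal G(\overline{\C(U)}(V))\), so it is normal in \(S_\ell\). As it contains a transposition, it is \(S_\ell\).

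Let \(\mathcal C\) be the field of constants of \(\overline K\). We claim that \(L=E(V)\mathcal C\) still satisfies \(\mathcal G(L)=S_\ell\). There is nothing to prove if \(\mathcal C=\C\), so we may assume that \(\lambda\) is a relation. Then \(m=a\chi+a'\chi'\) with real \(a,a'\), and
\[
a\frac{DU}{U}+a'\frac{DV}{V}=0,\qquad a'\frac{\partial V}{V}=c\neq0 .
\]
If \(DU=0\), then \(DV=0\) and hence \(Dp=0\). So \(DU\neq0\). We have \(D\sigma=e_0+e_1\sigma\) with \(e_1=DV/V\in E\) and
\[
e_0=be_1-Db=-\frac{b}{a'}\left(a\frac{DU}{U}+a'\frac{Db}{b}\right)\in E .
\]
The last assertion of Theorem \ref{monodromy} shows that \(e_0\neq0\). The derivation extends to Puiseux series by
\[
D\sum_\nu b_\nu\sigma^\nu=\sum_\nu(Db_\nu+\nu e_1b_\nu)\sigma^\nu+\sum_\nu\nu e_0b_\nu\sigma^{\nu-1}.
\]
If \(\nu\) is the least noninteger exponent of a series, the term with exponent \(\nu-1\) on the right cannot cancel. Hence \(\iota\) fixes the field \(\mathcal C_1\) of constants of \(\overline{E(V)}\) pointwise. The extension \(E(V)\mathcal C_1\) of \(E(V)\) is Galois, so \(\mathcal G(E(V)\mathcal C_1)\) is normal in \(S_\ell\). It contains the transposition \(\iota\), so it equals \(S_\ell\).

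A differential field and the constants of any extension are linearly disjoint over the constants of the former \cite[Chapter II, \S1]{Kol}. Thus \(\overline{E(V)}\) and \(L\) are linearly disjoint over \(E(V)\mathcal C_1\), and the claim follows.

\emph{Step 3: the rest of the tower.} We adjoin \(X_j,\ldots,X_n\) to \(L\) one at a time. All fields obtained are differential fields which contain \(\mathcal C\). A transcendental step does not change \(\mathcal G\). A step of type (A) replaces it by a subgroup of index at most \(k<\ell\). If \(X_i\neq0\) has type (I) or (E) and is algebraic of degree \(e\), then \(X_i-\mathrm{Tr}(X_i)/e\) or \(X_i^e/\mathrm{Norm}(X_i)\), respectively, is a constant. Such a step is therefore a cyclic extension, and it replaces \(\mathcal G\) by a normal subgroup with cyclic quotient.

Since \(\ell\geq5\), the group \(A_\ell\) is nonabelian and simple, and it has no proper subgroup of index less than \(\ell\). So it is contained in \(\mathcal G\) after every step, and \(\mathcal G(LK)\supset A_\ell\). But \(\mathcal G(LK)\) fixes the point \((p,q)\), which is a contradiction.
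\end{proof}

To apply this to integer exponents we need to bound \(\Delta\) independently of \(r\) and \(s\). We use the following multiplicity estimate \cite{Bin}. Let a polynomial and a polynomial vector field on \(\C^n\) both have degree at most \(\delta\). If, at a nonsingular point of the vector field, the polynomial vanishes along the trajectory to order greater than
\begin{equation}\label{mult}
M=2^{n+1}(n\delta)^n,
\end{equation}
then it vanishes identically on that trajectory.

\begin{theorem}\label{lower}
Let \(s,r-s\geq1\), \(k\geq4\) and \(d(r,s)>k\).
\begin{enumerate}
\item[(a)] If \(r\) and \(s\) are not both rational, then \(L_k(r,s)=\infty\).
\item[(b)] If \(r\) and \(s\) are integers and \(L_k(r,s)=N<\infty\), then \(r\leq(kN)^{CN^3}\) with an absolute constant \(C\). Consequently, with \(c_k>0\) depending only on \(k\),
\[
L_k(r,s)\geq c_k\left(\frac{\log r}{\log\log r}\right)^{1/3}.
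\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let a \(k\)-formula of length \(N\) contain \(x(t)\) and \(f(x(t))\). We pass to smaller discs whenever we need to avoid the zeros of a nonzero function. All implied constants are absolute.

\emph{Step 1: recovering \(p\) and \(q\).} Let \(p(t)\) and \(q(t)\) be the analytic continuations of \(p\) and \(\bar p\) from \eqref{graph}, evaluated at \(x(t)\). With the rational function \(\Phi'\) we have
\[
\Phi'(p)p'=\Phi'(q)q'=-x'/x .
\]
Hence \eqref{solution} holds for \(D=d/dt\). Put \(w=1/p\) and \(\zeta=2\pi\I xf(x)\), so that \(1/q=w+\zeta\). The last display gives
\[
\frac{x\zeta'}{x'}=\eta(w+\zeta)-\eta(w),\qquad \eta(w)=\frac{w^3-w}{gw^2+(s-1)w-(r+1)} .
\]
The set of finite poles of \(\eta\) is finite and nonempty, so it is not invariant under translation by \(\zeta\neq0\). Thus \(\eta(w+\zeta)-\eta(w)\) is a nonconstant rational function of \(w\). It has at most four finite poles and is bounded at infinity. It follows that \(w\) is a root of a nonzero polynomial of degree at most four, whose coefficients are polynomials of bounded degree in \(x,x',\zeta,\zeta'\).

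\emph{Step 2: a polynomial system.} We may assume that each root in the formula is simple, by replacing its polynomial with a normalized derivative. Directly after each root we insert the reciprocal of the derivative of its polynomial at that root. Directly before each logarithm we insert the reciprocal of its argument. The derivative of every entry is then a polynomial in the entries, and the degrees of these polynomials grow by \(O(k)\) per step. Using Step 1, we append a bounded number of further functions in the same way, among them \(p\), \(q\) and the reciprocal of the product in \eqref{solution}.

We obtain \(n=O(N)\) functions \(X_1(t),\ldots,X_n(t)\). They form a trajectory of a polynomial vector field \(D\) on \(\C^n\) and satisfy polynomial equations \(R_\nu=0\), with the following properties.
\begin{itemize}
\item For each \(i\), either \(DX_i\) or \(DX_i/X_i\) is a polynomial in \(X_1,\ldots,X_{i-1}\), or there is an equation for \(X_i\) over \(\C[X_1,\ldots,X_{i-1}]\) which is monic of degree at most \(k\) or defines \(X_i\) as a reciprocal.
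\item The equations include the identity in \eqref{solution} with denominators cleared, and they force the product in \eqref{solution} to be nonzero.
\item The degrees of \(D\) and of all \(R_\nu\) are at most \(\delta=O(kN)\).
\end{itemize}
The numbers \(r\) and \(s\) enter only through the coefficients of this system.

The functions \(X_i(t)\) generate a \(k\)-tower with field of constants \(\C\), in which \(c\in\C\) by \eqref{c}. Theorem \ref{tower} provides two independent relations, so \(s\) and \(g\) are rational. This proves (a). For (b) we construct another tower, in which \(\Delta\) is under control.

\emph{Step 3: an invariant variety of small degree.} With \(M\) as in \eqref{mult}, let \(Z\subset\C^n\) be the common zero set of all \(D^lR_\nu\) with \(0\leq l\leq M\). On \(Z\) we have \(Dp\neq0\), so \(D\) is nonsingular there. By the multiplicity estimate, \(Z\) consists exactly of the points whose trajectories satisfy all the equations. Hence \(Z\) is nonempty and invariant under the local flow, and so is each of its irreducible components. By B\'ezout's inequality the components have degree at most
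\[
B_0=((M+1)\delta)^n .
\]
For every irreducible invariant subvariety \(W\subset Z\), the function field \(\C(W)\) is a \(k\)-tower, and \((p,q)\) is a solution in it.

We say that \(W\) has \emph{level} \(B\) if there are \(\operatorname{codim}W\) polynomials of degree at most \(B\) which vanish on \(W\) and have independent differentials at a general point of \(W\). Level \(B\) implies \(\deg W\leq B^n\). The coordinates \(X_i\) which are transcendental over \(K_{i-1}\) form a transcendence basis of \(\C(W)\). The minimal equations of the other coordinates over this basis show that \(W\) has level \(\deg W\). In particular, a component of \(Z\) has level \(B_0\).

\emph{Step 4: making \(c\) a complex number.} Let \(W\subset Z\) be irreducible, invariant and of level \(B\). We extend \(\partial\) by letting it annihilate all members of the transcendence basis except \(\theta\). Applying it to the polynomials in the definition of level gives a nonsingular linear system for the remaining \(\partial X_i\). By Cramer's rule, \(\partial p\) and \(\partial q\) are quotients of polynomials of degree at most \(nB\), with a common denominator. Hence
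\[
c=\Phi'(p)\,\partial p-\Phi'(q)\,\partial q=P_1/P_2,\qquad \deg P_1,\deg P_2\leq nB+6 .
\]

Suppose that \(c\notin\C\). We choose a general point of \(W\), so that \(P_2\neq0\) and \(dc\neq0\) there, and call \(c_0\) the value of \(c\) at this point. Let \(W'\) be the component of \(W\cap\{P_1=c_0P_2\}\) through it. Then \(W'\) has smaller dimension and level \((n+6)B\). It is invariant because \(Dc=0\). We replace \(W\) by \(W'\) and define \(j\), \(\partial\) and \(c\) anew.

Starting from a component of \(Z\), after at most \(n\) replacements we reach a variety \(W\) with \(c\in\C\) and
\[
\deg W\leq\left((n+6)^nB_0\right)^n\leq(kN)^{O(N^3)} .
\]

The curve with generic point \((\theta,p,q)\) arises from \(W\) by projecting to the coordinates \(X_1,\ldots,X_j,p,q\), fixing the first \(j-1\) of them and taking a component. So \(\Delta\leq\deg W\). By Theorem \ref{tower} there are two independent relations with entries of modulus at most \(2\Delta^2\). Their vector product is a nonzero integer multiple of \((1,s,g)\). Therefore \(s,g\leq8\Delta^4\), and
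\[
r\leq16\Delta^4\leq(kN)^{CN^3}.
\]
Finally, either \(N>\log r\) or \(\log r\leq CN^3\log(k\log r)\). Both alternatives give the stated lower bound.
\end{proof}

\begin{remark}\label{zariski}
For integer exponents the graph of \(f_{r,s}\) lies on an algebraic curve. A proof that \(L_4(r,s)=\infty\) for one such pair would exhibit a curve which has no parameterization by radicals, even if several values of the parameter are allowed for each point. The question whether such curves exist goes back to Zariski, see \cite{PS}, and Theorem \ref{lower} does not answer it. What the theorem excludes is a formula of fixed length, like those in \cite{Neu}, which covers infinitely many pairs with \(d(r,s)>4\).
\end{remark}

\section{Density of singular values of products with a short relation between the numbers of factors}

We now show that every relation produces a parameterization, so that the hypothesis \(d(r,s)>k\) in Theorem \ref{lower} is sharp.

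\begin{theorem}\label{upper}
Let \(s,r-s\geq1\) be real, let \(\lambda\) be a primitive relation, and choose \(\kappa\in\mathbb R^3\) so that \(\kappa\) and \(\lambda\) span the plane orthogonal to \((1,s,r-s)\). Then every point of the graph with \(f_{r,s}(x)>0\) has the form
\begin{equation}\label{param}
x=\frac{1}{(1-p)(1+p)^sp^{r-s}},\qquad f_{r,s}(x)=\frac{1}{2\pi\I x}\left(\frac1q-\frac1p\right).
\end{equation}
Here \(p\) and \(q\) are given by \eqref{inverse} with \(u_i=e^{2\I\kappa_i\varphi}\tau^{\lambda_i}\), the parameter \(\varphi\) is real, and \(\tau\) is a suitable root of modulus one of
\begin{equation}\label{taueq}
2(u_1u_2+u_3)=(u_1+u_2)(u_3+1).
\end{equation}
Outside a discrete set of points of the graph, \(\varphi\) is a local analytic coordinate and \eqref{taueq} is an equation of degree \(|\lambda|\) in \(\tau\). In particular, if \(d(r,s)\leq k\), then \(L_k(r,s)\) is at most an absolute constant, and no primitives are needed.
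\end{theorem}

\begin{proof}
For \(p\in\Gamma\) and \(q=\bar p\), the functions \eqref{u} are \(u_i=e^{2\I\vartheta_i}\) with
\[
\vartheta=(\arg(1-p),\arg(1+p),\arg p).
\]
The equation of \(\Gamma\) is \(m\cdot\vartheta=0\). So \(\vartheta=\varphi\kappa+\psi\lambda\) with real analytic functions \(\varphi\) and \(\psi\) on \(\Gamma\). With \(\tau=e^{2\I\psi}\), the formulas \eqref{param} and \eqref{taueq} follow from \eqref{graph} and \eqref{H}.

The function \(\Phi\) has a nondegenerate maximum in \((0,1)\), from which a branch of \(\Im\Phi=0\) enters \(\HH\). Hence \(\Gamma\) does not lie on a ray from \(0\) or \(\pm1\), and none of \(u_1,u_2,u_3\) is constant on \(\Gamma\). By the description following \eqref{h}, the extreme coefficients of \eqref{taueq} vanish only at isolated points of \(\Gamma\). Elsewhere the equation has degree \(|\lambda|\) after multiplication by a power of \(\tau\). If \(\varphi\) were constant on \(\Gamma\), then \(\tau\) and \(p\) would be constant as well. So the critical points of \(\varphi\) are isolated.

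Near any remaining point we take \(t=\varphi\). Equation \eqref{taueq} has six terms, and each power which occurs can be written with one logarithm and one exponential. So the resulting formula has bounded length.
\end{proof}

\begin{theorem}\label{lines}
There are absolute constants \(c_4,C>0\) such that the following holds for all integers \(r\geq1\) and \(0\leq s\leq r\). If one of the conditions \eqref{list} is satisfied, then \(f_{r,s}\) has an elementary parameterization of length at most \(C\) near every interior point of its support outside a discrete set. If none of them is satisfied, then
\[
L_4(r,s)\geq c_4\left(\frac{\log r}{\log\log r}\right)^{1/3}.
\]
\end{theorem}

\begin{proof}
For \(s=0\) and \(s=r\) the formulas are in \cite{Neu}, so let \(s,g\geq1\). By Theorems \ref{lower} and \ref{upper} it suffices to list the relations with \(|\lambda|\leq4\). One with \(\lambda_3=0\) exists exactly if \(s\leq3\), and one with \(\lambda_2=0\) exactly if \(g\leq3\). If \(\lambda_2\lambda_3>0\), then \(|\lambda|\geq r+2\), which leaves only \(s=g=1\). A relation with \(\lambda_2\lambda_3<0\) and \(|\lambda|\leq4\) exists exactly if
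\[
|s-g|\leq2,\quad |2s-g|\leq1,\quad |s-2g|\leq1,\quad g=3s\quad\text{or}\quad s=3g .
\]
Substituting \(g=r-s\) gives \eqref{list}.
\end{proof}

\begin{remark}
The first pairs not covered by \eqref{list} are \((13,5)\) and \((13,8)\). The density \(f_{7,3}\), which illustrates the contour integral in \cite{Neu}, lies on the line \(r=2s+1\). On this line we can take \(\gamma=\arg p\) and \(\varphi=\gamma+\arg(1+p)\). Then
\[
2\cot\gamma=\cot(\varphi-\gamma)-\cot(s\varphi+\gamma),\qquad p=\frac{\sin(\varphi-\gamma)}{\sin(2\gamma-\varphi)}\,e^{\I\gamma},
\]
and the first equation is a cubic for \(\cot\gamma\).
\end{remark}

\begin{remark}
For integers \(s\geq1\) and \(g>s^2\), every relation with \(\lambda_3\neq0\) has \(|\lambda_1|+|\lambda_2|>s\), so \(d(r,s)=s+1\). Thus, for a fixed number \(s\geq4\) of truncated unitary factors and \(r\to\infty\), formulas of bounded length exist if and only if roots of degree \(s+1\) are admitted. In general the pigeonhole principle, applied to the values of \(m\cdot\lambda\) for \(0\leq\lambda_i\leq\lceil\sqrt r\rceil\), gives \(d(r,s)\leq3\lceil\sqrt r\rceil\). So for integer exponents an equation of degree \(O(\sqrt r)\) always suffices.
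\end{remark}

There are three lines with a relation of length two. Two of them are the known cases \(s=1\) and \(s=r-1\). The third consists of the products \eqref{product} with equally many factors of each kind. To describe their densities we define, for \(0<\varphi<\frac{2\pi}{2s+1}\),
\begin{gather*}
\rho_s(\varphi)=\frac{4\sin\varphi}{3\sin(s+1)\varphi+\sqrt{\sin^2(s+1)\varphi+8\sin^2s\varphi}},\\
A_s(\varphi)=1-2\rho_s(\varphi)\cos s\varphi+\rho_s(\varphi)^2,\qquad
B_s(\varphi)=4-4\rho_s(\varphi)\cos s\varphi+\rho_s(\varphi)^2 .
\end{gather*}

\begin{theorem}\label{balanced}
For every integer \(s\geq1\), the density of \(\mu_{2s,s}\) on the interior of its support is given by
\[
f_{2s,s}(x)=\frac{\rho_s(\varphi)\sin s\varphi}{\pi xA_s(\varphi)},\qquad
x=\frac{1}{\rho_s(\varphi)\left(A_s(\varphi)B_s(\varphi)\right)^{s/2}},\qquad 0<\varphi<\frac{2\pi}{2s+1}.
\]
\end{theorem}

\begin{proof}
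We write the points of \(\HH\) as \(p=1-\rho e^{-\I s\varphi}\) with \(\rho>0\) and \(0<s\varphi<\pi\). The equation of \(\Gamma\) becomes
\[
\arg p+\arg(1+p)=\varphi .
\]
As \(\rho\) grows, the left side increases strictly from \(0\) to \(2(\pi-s\varphi)\). So there is exactly one solution if \(\varphi<2\pi/(2s+1)\), and none otherwise. It is the least \(\rho>0\) for which \(e^{-\I\varphi}p(1+p)\) is real, that is, the least positive root of
\[
\rho^2\sin(2s+1)\varphi-3\rho\sin(s+1)\varphi+2\sin\varphi=0 .
\]
Since \(\sin\varphi\,\sin(2s+1)\varphi=\sin^2(s+1)\varphi-\sin^2s\varphi\), the discriminant equals \(\sin^2(s+1)\varphi+8\sin^2s\varphi\). Taking the larger root of the corresponding equation for \(1/\rho\) gives \(\rho=\rho_s(\varphi)\). Finally,
\[
|1-p|=\rho,\qquad |p|^2=A_s(\varphi),\qquad |1+p|^2=B_s(\varphi),\qquad \Im p=\rho\sin s\varphi,
\]
and the assertion follows from \eqref{graph}.
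\end{proof}

\end{document}
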